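\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}[section]
\numberwithin{equation}{section}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cco}{\overline{\operatorname{co}}\,}
\begin{document}
\title{Nonzero-sum continuous-time Markov pure jump game over a fixed duration may have no Markov equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent{\bf Abstract:} This paper studies nonzero-sum continuous-time Markov pure jump games with a Borel state space and a finite horizon. We construct a time-homogeneous two-person game on $[0,1]$, with two actions per player, one mover per state, $C^\infty$ terminal rewards, and $C^\infty$ transition densities arbitrarily close to $1$. It has no equilibrium in Markov policies, for any horizon and any initial state, even if the players observe a fresh public signal at every instant. We also show that memory restores existence: every time-homogeneous $N$-person game with finite action sets and bounded rates and rewards has a subgame perfect equilibrium with public signals. If, in addition, the transition rates are dominated and there is one mover per state, then no signal is needed, and it suffices to remember the time of the last jump.
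\bigskip

\section{Introduction}

This paper is concerned with the existence of equilibria in a continuous-time Markov pure jump game of fixed duration, when the state space is Borel and the rewards need not sum to zero.

The zero-sum game with finitely many states goes back to Zachrisson \cite{Zachrisson}. For Borel state and action spaces, Guo and Zhang \cite{GuoZhang} proved, under drift and continuity conditions, that the value and optimal Markov policies exist. They observed that the argument used for denumerable models is not available in a Borel space, and replaced it by a monotone value iteration. Monotonicity is lost when the game is not zero-sum, and so it is natural to ask whether any form of their theorem survives.

The known results suggest that it should, provided that the transition rates have densities and the players observe a public signal. For finitely many states and actions, Levy \cite{Levy2013} proved that Markov equilibria with public signals always exist. He later showed in \cite{Levy2021}, correcting an example in \cite{Levy2013}, that the signal cannot be dispensed with if the data depend irregularly on time. Denumerable models were considered in \cite{WeiChen}. In discrete time, finite horizon games with Borel state spaces and finite action sets have Markov equilibria by backward induction, see \cite{Rieder}. Discounted games may have no stationary equilibrium \cite{LevyEcta}, even when the transitions have densities \cite{LevyMcLennan}. However, Nowak and Raghavan \cite{NowakRaghavan} proved that densities together with a public signal guarantee one.

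We show that in continuous time over a fixed duration, densities and a public signal are not enough. Our contributions are as follows.
\begin{itemize}
\item[(i)] There is a time-homogeneous two-person game on $[0,1]$, with two actions per player and one mover per state, that has no Markov equilibrium, with or without public signals. Its data are $C^\infty$, and its transition densities are as close to $1$ as one wishes. The same game works for all horizons and all initial states, and subgame perfection is not required. See Theorem \ref{ThmA}.
\item[(ii)] Every time-homogeneous $N$-person game with a Borel state space, finite action sets and bounded data has a subgame perfect equilibrium with public signals in history-dependent policies. Suppose further that the transition rates are dominated. If there is one mover per state, then there is a subgame perfect Nash equilibrium that is Markov except for its dependence on the time of the last jump. If instead the total jump rate does not depend on the actions, then there is a Markov equilibrium with public signals. See Theorem \ref{ThmB}.
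\end{itemize}
Thus the failure in (i) requires the players to control the total jump rate, and it is repaired by remembering a single real number.

The example rests on an elementary observation. No solution of $v'=c\,\alpha(\tau)v$ changes sign, whatever the control $\alpha$, but the average of two solutions can. Such an average can be approximated weakly by letting the two controls alternate rapidly across the states, but it cannot be attained. We arrange infinitely many levels of states, active at times that accumulate at the horizon. The error made at one level forces the next level to alternate at a strictly higher frequency. Followed towards the horizon, this gives an infinite decreasing sequence of natural numbers.

The use of ever faster oscillations to exclude an equilibrium is known from nonatomic games, see \cite{KhanRathSun}. The accumulation of scales at the initial time of a differential equation is inspired by the counterexamples to Peano's theorem in Hilbert space, see \cite{Yorke}. The proof of (ii) adapts the methods of Mertens and Parthasarathy \cite{MP} and of \cite{NowakRaghavan}, with sets of payoff paths in place of sets of payoff vectors. It uses the Young topology as in \cite{GuoZhang}.

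Section \ref{Sec2} sets up the game. Section \ref{Sec3} contains the conditions and the auxiliary lemmas. The two theorems are proved in Section \ref{Sec4}, and Section \ref{Sec5} comments on their scope. Of the lemmas in Section \ref{Sec3}, the counterexample uses only Lemma \ref{LemNec}.

\section{Model description}\label{Sec2}

Measurability is meant in the Borel sense, $\mathbb{P}(X)$ is the space of probability measures on $X$, and $|\cdot|$ is the maximum norm on $\mathbb{R}^N$.

The state space $S$ is a nonempty Borel space. Player $i\in\{1,\dots,N\}$ has a nonempty finite action set $A^i$. Put $A:=\prod_iA^i$ and $\Lambda:=\prod_i\mathbb{P}(A^i)$. The jump rates are given by a nonnegative kernel $\tilde q(dy|x,a)$ with $\tilde q(\{x\}|x,a)=0$, and $q(x,a):=\tilde q(S|x,a)$ is the total jump rate. The reward rate $r(x,a)$ and the terminal reward $g(x)$ are measurable and $\mathbb{R}^N$-valued, the $i$th coordinate being paid to player $i$. Throughout, there is a constant $M$ such that
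\[
q(x,a)\le M,\qquad |r(x,a)|\le M,\qquad |g(x)|\le M,\qquad\forall~x\in S,~a\in A.
\]
Functions of $a\in A$ are extended multilinearly to $\lambda\in\Lambda$. The duration is $T\in(0,\infty)$. We write $t$ for the current time and $\tau=T-t$ for the remaining time.

As in \cite{GuoZhang}, the players observe the states and the jump times. A history with $n$ jumps is $\omega_n=(x_0,t_1,x_1,\dots,t_n,x_n)$, where $0=:t_0<t_1<\dots<t_n\le T$. As in \cite{Levy2013}, the players may also observe a public signal at each instant, after which they randomize independently. We identify the signal with the profile $\lambda\in\Lambda$ that it prescribes. Past signals are not recorded.

\begin{definition}
\begin{itemize}
\item[(a)] A policy $\pi$ is a sequence of stochastic kernels $\pi_n(d\lambda|\omega_n,t)$ on $\Lambda$, where $t\in(t_n,T]$. It is uncorrelated if all its values are Dirac measures. It is Markov if $\pi_n(d\lambda|\omega_n,t)=\pi^M(d\lambda|x_n,t)$ for a single kernel $\pi^M$.
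\item[(b)] A deviation of player $i$ from $\pi$ is a policy $\pi'$ such that each $\pi'_n(\cdot|\omega_n,t)$ is the image of $\pi_n(\cdot|\omega_n,t)$ under $\lambda\mapsto(d_n(\omega_n,t,\lambda),\lambda^{-i})$, for some measurable $\mathbb{P}(A^i)$-valued mapping $d_n$.
\end{itemize}
\end{definition}

A policy $\pi$ and an initial state $x$ determine the law $P_x^\pi$ of the marked point process $\{t_n,x_n\}$, whose compensator on $(t_n,t_{n+1}]$ is $\int_\Lambda\tilde q(dy|x_n,\lambda)\pi_n(d\lambda|\omega_n,t)dt$; see \cite{Jacod}. The process does not explode, because the rates are bounded. For $t\in[t_n,t_{n+1})$, let $\xi_t:=x_n$, and let $\pi_t$ stand for $\pi_n(\cdot|\omega_n,t)$. The payoff vector is
\[
W(x,\pi):=E_x^\pi\left[\int_0^T\int_\Lambda r(\xi_t,\lambda)\pi_t(d\lambda)dt+g(\xi_T)\right].
\]

\begin{definition}
A policy $\pi$ is an equilibrium at $x$ if $W^i(x,\pi')\le W^i(x,\pi)$ for each player $i$ and each deviation $\pi'$ of that player. It is a subgame perfect equilibrium if the same inequalities hold for the rewards collected on $[t,T]$, after every history $\omega_n$ followed by no jump in $(t_n,t]$, for every $t\in[t_n,T]$.
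\end{definition}

An uncorrelated policy is a profile of policies in the sense of \cite{GuoZhang}, and an uncorrelated equilibrium is a Nash equilibrium.

\section{Conditions and relevant facts}\label{Sec3}

The following conditions are in force only where this is stated.

\begin{condition}\label{ConDom}
There is $\mu\in\mathbb{P}(S)$ such that $\tilde q(\cdot|x,a)\ll\mu$ for all $x\in S$ and $a\in A$.
\end{condition}

\begin{condition}\label{ConPI}
There is a measurable mapping $x\mapsto i(x)$ such that $r(x,a)$ and $\tilde q(\cdot|x,a)$ depend on $a$ only through $a^{i(x)}$. Player $i(x)$ is called the mover at $x$.
\end{condition}

More generally, the game is called additive if, for each $x$, both $r(x,a)$ and $\tilde q(\cdot|x,a)$ are sums of terms that each depend on the action of one player only. The next condition implies the previous two.

\begin{condition}\label{ConEx}
$N=2$, $S=[0,1]$, $A^1=A^2=\{-1,1\}$, $r\equiv0$, and $\tilde q(dy|x,a)=p(x,a,y)dy$ with
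\[
p(x,a,y)=1+k(x,y)+a^{i(x)}l(x,y),
\]
where $k$, $l$ and $i(\cdot)$ are measurable and $|k|+|l|\le\frac12$.
\end{condition}

Under Condition \ref{ConEx}, a \emph{Markov solution} on $[0,T]$ is a pair of bounded measurable functions $u:[0,T]\times S\to\mathbb{R}^2$ and $\alpha:[0,T]\times S\to[-1,1]$ such that, for all $(\tau,x)$,
\begin{equation}\label{Back}
u(\tau,x)=g(x)+\int_0^\tau\!\!\int_0^1\big(u(s,y)-u(s,x)\big)\big(1+k(x,y)+\alpha(s,x)l(x,y)\big)dy\,ds,
\end{equation}
and, for Lebesgue almost all $(\tau,x)$,
\begin{equation}\label{Best}
\alpha\Delta=|\Delta|,\quad\mbox{where}\quad\Delta(\tau,x):=\int_0^1\big(u^{i(x)}(\tau,y)-u^{i(x)}(\tau,x)\big)l(x,y)dy.
\end{equation}

\begin{lemma}\label{LemNec}
Suppose Condition \ref{ConEx} holds. Let $\pi$ be a Markov policy and $x_0\in S$. Suppose that no player gains at $x_0$ by deviating to a pure action that depends only on the current time and state. Then there is a Markov solution on $[0,T]$.
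\end{lemma}
\par\noindent\textit{Proof.} Let $\alpha(\tau,x)$ be the mean of the mover's action under $\pi^M(\cdot|x,T-\tau)$. Let $u(\tau,x)$ be the expected terminal reward under $\pi$ when the state at time $T-\tau$ is $x$. Then (\ref{Back}) is the backward Kolmogorov equation.

Let $\pi'$ be the deviation in which player $i$ plays $1$ where $\Delta\ge0$ and $-1$ elsewhere. Dynkin's formula applied to $u^i(T-t,\xi_t)$ gives
\[
W^i(x_0,\pi')-W^i(x_0,\pi)=E_{x_0}^{\pi'}\left[\int_0^TI\{i(\xi_t)=i\}\,(|\Delta|-\alpha\Delta)(T-t,\xi_t)dt\right].
\]
The integrand is nonnegative. By considering the paths with exactly one jump in $[0,t]$, one sees that the law of $\xi_t$ is at least $\frac t2e^{-3t/2}$ times the Lebesgue measure. Since the left hand side is nonpositive for $i=1,2$, (\ref{Best}) follows. $\hfill\Box$
\bigskip

The rest of this section prepares for the existence theorem. A multifunction from a Borel space to the nonempty compact subsets of a Polish space is called measurable if its graph is Borel. This is equivalent to being a Borel mapping for the Hausdorff metric, and it implies the existence of a measurable selector; see Theorems 28.8 and 12.13 of \cite{Kechris}. In particular, measurability is preserved by continuous images, decreasing intersections and Hausdorff limits, and in a separable Banach space by sums and closed convex hulls. We use these facts freely. We also need the following theorem of Mertens \cite{Mertens}.

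\begin{lemma}\label{LemMertens}
Let $\Theta$ be a Borel space, and let $P_a(dy|\vartheta)$, $a\in A$, be bounded kernels on $S$. Let $D$ be a bounded measurable multifunction from $\Theta\times S$ to the nonempty compact subsets of $\mathbb{R}^N$. Let $\Xi$ be the set of pairs $(\vartheta,e)$ such that $e=(\int_Sf(y)P_a(dy|\vartheta))_{a\in A}$ for some measurable selector $f$ of $D(\vartheta,\cdot)$. Then $\Xi$ is measurable, and such a selector $f(\vartheta,e,y)$ can be chosen jointly measurable on $\Xi\times S$.
\end{lemma}

Let $\mathcal U$ be the compact convex set of paths $z\in C([0,T];\mathbb{R}^N)$ that satisfy $|z(\tau)|\le M(1+\tau)$ and have Lipschitz constant at most $M+2M^2(1+T)$. For a measurable $u:S\to\mathcal U$, put
\[
Qu(x):=\left(\int_Su(y)\tilde q(dy|x,a)\right)_{a\in A}\in\mathcal H:=C([0,T];\mathbb{R}^N)^A.
\]

Let $\mu$ be a finite measure on $S$, and let $E$ be a measurable multifunction with compact convex values in $\mathcal U$. The selectors of $E$ form a bounded closed convex subset of the separable Hilbert space $L^2(\mu;L^2([0,T];\mathbb{R}^N))$. This set is therefore compact and metrizable in the weak topology. For each finite measure $\mu'\ll\mu$, the mapping $u\mapsto\int u\,d\mu'$ is continuous from this set to $C([0,T];\mathbb{R}^N)$. Indeed, along a weakly convergent sequence, the integrals converge weakly in $L^2$ because the selectors are uniformly bounded, and then uniformly because they are equi-Lipschitz.

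Let $\mathcal R$ be the space of measurable mappings $\rho:[0,T]\to\mathbb{P}(\Lambda)$, identified when they agree almost everywhere, with the Young topology. It is compact and metrizable, and $\rho\mapsto\int_0^T\int_\Lambda f(s,\lambda)\rho_s(d\lambda)ds$ is continuous for each bounded measurable $f$ that is continuous in $\lambda$; see \cite{Davis}. We fix a jointly measurable version of $(\rho,s)\mapsto\rho_s$, obtained by Lebesgue differentiation.

We now describe the play during one sojourn. For $x\in S$, $b\in\mathcal H$ and a continuous path $z$, put
\[
H(s,\lambda):=r(x,\lambda)+b_\lambda(s)-q(x,\lambda)z(s).
\]
Let $\Gamma(x,b)$ be the set of $(z,\rho)\in C([0,T];\mathbb{R}^N)\times\mathcal R$ such that
\begin{equation}\label{Local}
z(\tau)=g(x)+\int_0^\tau\!\!\int_\Lambda H(s,\lambda)\rho_s(d\lambda)ds,\quad\forall~\tau\in[0,T],
\end{equation}
and such that, for almost all $s$, $\rho_s$ is concentrated on the Nash equilibria of the finite game $H(s,\cdot)$. Let $Z(x,b)$ be the projection of $\Gamma(x,b)$ on the first coordinate.

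\begin{lemma}\label{LemLocal}
The set $\Gamma(x,b)$ is nonempty and compact. It is upper semicontinuous as a function of $(r(x,\cdot),q(x,\cdot),g(x),b)$, and hence measurable in $(x,b)$. If $b=Qu(x)$ for a measurable $u:S\to\mathcal U$, then $Z(x,b)\subseteq\mathcal U$.
\end{lemma}
\par\noindent\textit{Proof.} For a given $\rho$, the linear equation (\ref{Local}) has a unique solution $z$. This solution is jointly continuous in $\rho$ and the data. Indeed, along a convergent sequence the solutions are bounded and equi-Lipschitz by Gronwall's inequality, and every uniform limit point solves the limit equation. Consequently, the nonnegative functional
\[
\mathcal G:=\int_0^T\!\!\int_\Lambda\sum_{i=1}^N\Big(\max_{a^i\in A^i}H^i(s,a^i,\lambda^{-i})-H^i(s,\lambda)\Big)\rho_s(d\lambda)ds
\]
is jointly continuous too. The set $\Gamma(x,b)$ is given by $\mathcal G=0$, and $\mathcal R$ is compact. This yields compactness and upper semicontinuity.

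Next, take a partition of $[0,T]$. Successively on each subinterval, let $\rho$ be the Dirac measure at a Nash equilibrium of the game at the left endpoint. The resulting functions $H$ are equicontinuous in $s$, so $\mathcal G$ tends to zero with the mesh. Hence the minimum of $\mathcal G$ over $\mathcal R$ is zero.

Finally, if $b=Qu(x)$, then $|b_\lambda(s)|\le q(x,\lambda)M(1+s)$. Each function $e(s):=\pm z^i(s)-M(1+s)$ then satisfies $e(0)\le0$ and $e'\le-e\int q(x,\lambda)\rho_s(d\lambda)$, so that $e\le0$. The Lipschitz bound now follows from (\ref{Local}). $\hfill\Box$

\begin{lemma}\label{LemVer}
Suppose that $b[\omega_n]\in\mathcal H$ and $(z[\omega_n],\rho[\omega_n])\in\Gamma(x_n,b[\omega_n])$ depend measurably on the history $\omega_n$, and that $z[\omega_n]\in\mathcal U$. Suppose also that
\begin{equation}\label{Cons}
b_a[\omega_n](T-t)=\int_Sz[\omega_n,t,y](T-t)\,\tilde q(dy|x_n,a),\quad\forall~t\in(t_n,T],~a\in A.
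\end{equation}
Then $\pi_n(\cdot|\omega_n,t):=\rho[\omega_n]_{T-t}$ defines a subgame perfect equilibrium.
\end{lemma}
\par\noindent\textit{Proof.} Put $V_t:=z[\omega_n](T-t)$ on $[t_n,t_{n+1})$, and let $H_t(\cdot)$ be the corresponding game $H(T-t,\cdot)$. The process $V$ is bounded, and $V_T=g(\xi_T)$. By (\ref{Local}) and (\ref{Cons}), its drift under an arbitrary policy $\pi'$ is
\[
\int_\Lambda H_t\,d\pi'_t-\int_\Lambda H_t\,d\pi_t-\int_\Lambda r(\xi_t,\cdot)\,d\pi'_t.
\]
Therefore, after any history up to time $t$, the expected remaining reward under $\pi'$ equals
\[
V_t+E^{\pi'}\left[\int_t^T\Big(\int_\Lambda H_s\,d\pi'_s-\int_\Lambda H_s\,d\pi_s\Big)ds\right],
\]
where the expectation refers to the process started from that history. The second term vanishes if $\pi'=\pi$. If $\pi'$ is a deviation of player $i$, its $i$th coordinate is nonpositive, since $\pi_s$ is concentrated on the Nash equilibria of $H_s$ for almost all $s$. $\hfill\Box$

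\section{Main statements}\label{Sec4}

We first construct the counterexample, which leads to Theorem \ref{ThmA}, and then prove the existence result, Theorem \ref{ThmB}.

\begin{proposition}\label{PropA}
For each $\varepsilon\in(0,\frac12]$, there is a game satisfying Condition \ref{ConEx} with the following properties. The functions $g$ and $p(\cdot,a,\cdot)$, $a\in A$, are $C^\infty$, and $|p-1|\le\varepsilon$. For no $T>0$ is there a Markov solution on $[0,T]$.
\end{proposition}
\par\noindent\textit{Proof.} The game is built in Steps 1--3. Along the way we record properties of an arbitrary Markov solution $(u,\alpha)$ of the finished game on an arbitrary interval $[0,T]$. No choice in the construction depends on $T$ or on the solution. Steps 4--6 derive a contradiction. Below, smooth means $C^\infty$, and $e_1,e_2$ are the unit vectors of $\mathbb{R}^2$.

\medskip
\underline{\textit{Step 1.}} Cells and their equations.

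Choose a sequence of closed intervals of positive length in $(0,1)$, called cells, with pairwise disjoint open neighbourhoods. The construction names countably many cells, and we assign a different interval to each name in advance. For each cell $C$, fix
\begin{itemize}
\item a smooth function $\beta_C$, equal to $1$ on $C$ and supported in its neighbourhood;
\item a smooth probability density $\chi_C$, positive exactly on the interior of $C$.
\end{itemize}
Put $\theta_C(x):=\int_0^x\chi_C(y)dy$. This smooth function maps the interior of $C$ diffeomorphically onto $(0,1)$, and carries $\chi_C(x)dx$ to the Lebesgue measure.

Three of the cells are called $O$, $U_1$ and $U_2$. The terminal rewards are $g^i:=\beta_{U_i}$.

To each cell $C$ we shall assign a mover, a number $c\ge0$, and two smooth functions $F,G$ on $[0,1]^2$. Any of $c,F,G$ left unspecified is zero, and an unspecified mover is player $1$. In particular, $c$, $F$ and $G$ vanish for $O$, $U_1$ and $U_2$. For $x$ in the neighbourhood of $C$, let $i(x)$ be the mover of $C$, and put
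\begin{align*}
k(x,y)&:=\beta_C(x)\Big(F(x,y)-\chi_O(y)\int_0^1F(x,y')dy'\Big),\\
l(x,y)&:=\beta_C(x)\Big(G(x,y)-\chi_O(y)\int_0^1G(x,y')dy'-c\,\chi_O(y)\Big).
\end{align*}
For all other $x$, put $k=l=0$ and $i(x)=1$.

If $C$ is the $d$th cell of the sequence, we require the $C^d$-norms of these two functions to have sum at most $\varepsilon2^{-d}$. This holds as soon as each of $c$, $\|F\|_{C^d}$ and $\|G\|_{C^d}$ is below a positive threshold, which we fix for that cell. Numbers and functions below the threshold are called admissible. Every smooth function has an admissible positive multiple. When all choices are admissible, the sum over the cells that defines $p(\cdot,a,\cdot)$ converges in every $C^d$-norm. Then $p$ is smooth, and $|k|+|l|\le\varepsilon$.

For $x\in O$, equation (\ref{Back}) reads $u'=\int_0^1u(\tau,y)dy-u$ with $u(0,x)=0$. So $u(\tau,x)=:u_O(\tau)$ does not depend on $x\in O$. Put
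\[
w(\tau,x):=e^\tau\big(u(\tau,x)-u_O(\tau)\big).
\]
Then $w=0$ on $O$, $w(0,\cdot)=g$, and
\[
w'(\tau,x)=\int_0^1\big(w(\tau,y)-w(\tau,x)\big)\big(k(x,y)+\alpha(\tau,x)l(x,y)\big)dy.
\]
We call a smooth function $\varphi$ on $[0,1]$ a probe, and write $\langle w,\varphi\rangle(\tau):=\int_0^1w(\tau,y)\varphi(y)dy\in\mathbb{R}^2$. For $x$ in a cell with mover $i$ and data $c,F,G$, the last equation becomes
\begin{equation}\label{Cell}
w'=\langle w,F(x,\cdot)\rangle+\alpha\big(cw+\langle w,G(x,\cdot)\rangle\big).
\end{equation}
By (\ref{Best}) and Fubini's theorem, for almost every $x$ in that cell,
\begin{equation}\label{CellBest}
\alpha\big(cw^i+\langle w^i,G(x,\cdot)\rangle\big)=\big|cw^i+\langle w^i,G(x,\cdot)\rangle\big|\quad\mbox{for almost all }\tau.
\end{equation}
The exceptional states do not affect any $\langle w,\varphi\rangle$. The initial value $w(0,x)$ is zero on all cells other than $U_1$ and $U_2$.

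\medskip
\underline{\textit{Step 2.}} Constants, clocks and time windows.

On $U_i$ we have $w\equiv e_i$. So the probe $\iota_i:=\chi_{U_i}$ satisfies $\langle w,\iota_i\rangle=e_i$. Take a new cell $U_i'$ with $F(x,y)=\delta\iota_i(y)$, where $\delta>0$ makes $F$ admissible. There $w=\delta\tau e_i$. So the probe $\kappa_i:=\chi_{U_i'}/\delta$ satisfies $\langle w,\kappa_i\rangle=\tau e_i$.

Given a probe $\varphi$, a player $j$ and an interval $I=(s_1,s_2)$ with $0<s_1<s_2$, we construct a probe $J^j_I\varphi$ with the following property:
\begin{equation}\label{Window}
\mbox{if }\langle w,\varphi\rangle=f(\tau)e_j\mbox{ on }[0,T],\mbox{ then }\langle w,J^j_I\varphi\rangle=e_j\int_{I\cap[0,\tau]}f(s)ds\mbox{ on }[0,T].
\end{equation}
Let $i$ be the other player. Take four new cells $C_d^\pm$, $d=1,2$, with mover $i$ and
\[
G(x,y)=\delta\big(\varphi(y)\pm(\kappa_i(y)-s_d\,\iota_i(y))\big),
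\]
where one number $\delta>0$ makes all four functions admissible. Under the hypothesis in (\ref{Window}), we have $\langle w,G(x,\cdot)\rangle=\delta(fe_j\pm(\tau-s_d)e_i)$ on $C_d^\pm$. Hence (\ref{CellBest}) forces $\alpha=\pm\sgn(\tau-s_d)$. For almost every $x\in C_d^\pm$, it follows that
\[
w(\tau,x)=\pm\delta e_j\int_0^\tau\sgn(s-s_d)f(s)ds+\delta e_i\int_0^\tau|s-s_d|ds.
\]
The function $\sgn(s-s_1)-\sgn(s-s_2)$ is almost everywhere twice the indicator of $I$. So (\ref{Window}) holds with
\[
J_I^j\varphi:=\frac1{4\delta}\big(\chi_{C_1^+}-\chi_{C_1^-}-\chi_{C_2^+}+\chi_{C_2^-}\big).
\]

\medskip
\underline{\textit{Step 3.}} The levels.

For $n\ge1$, put $h_n:=7^{-n}$. Let $i_n$ be player $1$ for odd $n$ and player $2$ for even $n$, and let $j_n$ be the other player. Thus $j_{n+1}=i_n$. Level $n$ consists of two cells $X_n$ and $Y_n$. Both have mover $i_n$ and the same admissible number $c=c_n\in(0,\frac12]$. We carry out each of (a), (b) and (c) below for all $n$ before passing to the next one, so that the definitions are not circular.

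(a) \emph{The forcing term.} Write $h=h_n$ and $c=c_n$. Let $f_n$ be continuous, zero outside $(h,5h)$, and affine between consecutive multiples of $h$, with $f_n(2h)>0$, $f_n(3h)=0$ and $f_n(4h)<0$. Choose the ratio $f_n(4h)/f_n(2h)$ so that
\begin{equation}\label{Cosh}
\int_h^{5h}f_n(s)\cosh(c(6h-s))ds=0.
\end{equation}
Consider the linear combination of the probes $J^{j_n}_{(dh,(d+1)h)}\iota_{j_n}$, $d=1,\dots,4$, whose coefficients are the slopes of $f_n$. Scale $f_n$ down until this combination is admissible for $X_n$, and take it as $F(x,\cdot)$ for $X_n$. By (\ref{Window}), $\langle w,F(x,\cdot)\rangle=f_n(\tau)e_{j_n}$ on $X_n$. For $Y_n$, take $F=0$.

Define
\[
v_n^\pm(\tau):=\int_0^\tau e^{\pm c(\tau-s)}f_n(s)ds,\qquad\bar v_n:=\tfrac12(v_n^++v_n^-).
\]
By (\ref{Cosh}) and the addition formula for $\cosh$,
\[
\bar v_n(\tau)=\sinh(c(\tau-6h))\int_h^{5h}f_n(s)\sinh(c(6h-s))ds,\quad\forall~\tau\ge5h.
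\]
By (\ref{Cosh}) again, the last integral equals
\[
\int_h^{5h}f_n(s)\cosh(c(6h-s))\big(\tanh(c(6h-s))-\tanh(3ch)\big)ds.
\]
This is positive, since $f_n$ and the last factor are both positive on $(h,3h)$ and both negative on $(3h,5h)$. Therefore
\begin{equation}\label{Sign}
\bar v_n<0\mbox{ on }(5h_n,6h_n),\qquad\bar v_n>0\mbox{ on }(6h_n,7h_n).
\end{equation}

(b) \emph{The measurements.} Let $\psi_0,\psi_1,\dots$ be the trigonometric system
\[
1,~\cos2\pi\theta,~\sin2\pi\theta,~\cos4\pi\theta,~\sin4\pi\theta,~\dots
\]
with each function listed twice in succession. The frequency of $\psi_\nu$ is then at most $\nu$. Let $I_{n,\nu}$ be $(5h_n,6h_n)$ for even $\nu$ and $(6h_n,7h_n)$ for odd $\nu$. Let $\bar v_{n,\nu}$ be the average of $\bar v_n$ over $I_{n,\nu}$. Define the probes
\begin{align*}
\varphi_{n,\nu}&:=\chi_{X_n}\cdot(\psi_\nu\circ\theta_{X_n})-\chi_{Y_n}\cdot(\psi_\nu\circ\theta_{Y_n})-\bar v_{n,\nu}\Big(\int_0^1\psi_\nu(\theta)d\theta\Big)\iota_{j_n},\\
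\zeta_{n,\nu}&:=J^{j_n}_{(7h_n,49h_n)}\,J^{j_n}_{I_{n,\nu}}\,\varphi_{n,\nu}.
\end{align*}

(c) \emph{The link between levels.} For $C\in\{X_n,Y_n\}$, put
\begin{equation}\label{Link}
G(x,y):=\sum_{\nu=0}^\infty\delta_{n,\nu}\sin\big(2\pi3^\nu\theta_C(x)\big)\,\zeta_{n+1,\nu}(y).
\end{equation}
The numbers $\delta_{n,\nu}\in(0,\exp(-3^\nu)]$ are the same for the two cells. We take them so small that, for both cells, the $\nu$th term has $C^\nu$-norm at most $2^{-\nu}$ and the sum is admissible. This completes the definition of the game.

\medskip
\underline{\textit{Step 4.}} The equations at level $n$.

We use $\theta=\theta_C(x)\in(0,1)$ as the coordinate on both $X_n$ and $Y_n$. The forcing term has no component for the mover $i_n$. So, by (\ref{Cell}) and (\ref{CellBest}), for almost every $\theta$ the mover's coordinate $m=w^{i_n}$ satisfies on both cells
\begin{equation}\label{Mover}
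m'=\Big|c_nm+\sum_{\nu=0}^\infty\delta_{n,\nu}\sin(2\pi3^\nu\theta)\langle w^{i_n},\zeta_{n+1,\nu}\rangle\Big|,\qquad m(0)=0.
\end{equation}
This equation has a unique solution. Hence the mover's coordinates on $X_n$ and $Y_n$ agree for almost every $\theta$, and $\langle w^{i_n},\varphi_{n,\nu}\rangle=0$. Two applications of (\ref{Window}) show that $\langle w,\zeta_{n,\nu}\rangle$ is a multiple of $e_{j_n}$. This holds for every $n$.

Applying it at level $n+1$, we see that the term $\langle w,G(x,\cdot)\rangle$ at level $n$ is a multiple of $e_{j_{n+1}}=e_{i_n}$. It therefore does not enter the equation of player $j_n$. On $Y_n$, that equation is $v'=c_n\alpha v$ with $v(0)=0$, so $w^{j_n}=0$ there. On $X_n$, the function $v_n(\tau,\theta):=w^{j_n}$ satisfies
\begin{equation}\label{Other}
v_n'=c_n\alpha v_n+f_n,\qquad v_n(0,\theta)=0.
\end{equation}
Consequently,
\[
\langle w,\varphi_{n,\nu}\rangle=e_{j_n}\int_0^1\psi_\nu(\theta)\big(v_n(\tau,\theta)-\bar v_{n,\nu}\big)d\theta.
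\]

From now on, consider only those $n$ for which $7h_n\le T$. These are all sufficiently large $n$. Put
\[
\gamma_{n,\nu}:=\int_0^1\psi_\nu(\theta)\int_{I_{n,\nu}}\big(v_n(\tau,\theta)-\bar v_n(\tau)\big)d\tau\,d\theta.
\]
For each $n$, these numbers are bounded in $\nu$. Since $I_{n+1,\nu}\subseteq(0,h_n)$ and $(7h_{n+1},49h_{n+1})=(h_n,7h_n)$, property (\ref{Window}) gives
\begin{equation}\label{Read}
\langle w,\zeta_{n+1,\nu}\rangle(\tau)=(\tau-h_n)^+\,\gamma_{n+1,\nu}\,e_{i_n},\quad\forall~\tau\in[0,7h_n].
\end{equation}

\medskip
\underline{\textit{Step 5.}} For each $n$, some $\gamma_{n,\nu}$ is nonzero.

Suppose the contrary. The trigonometric system is complete. So, for almost every $\theta$, the functions $v_n(\cdot,\theta)$ and $\bar v_n$ have the same integral over $(5h_n,6h_n)$, and also over $(6h_n,7h_n)$. By (\ref{Sign}), $v_n(\cdot,\theta)$ then takes both negative and positive values on $[5h_n,7h_n]$. But $f_n$ vanishes on this interval, and there (\ref{Other}) gives
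\[
v_n(\tau,\theta)=v_n(5h_n,\theta)\exp\Big(c_n\int_{5h_n}^\tau\alpha(s,\theta)ds\Big),
\]
which has constant sign. This contradiction allows us to define
\[
\nu_n:=\min\{\nu\ge0:\gamma_{n,\nu}\ne0\}.
\]

\medskip
\underline{\textit{Step 6.}} For each $n$, $\nu_n>\nu_{n+1}$.

Write $P:=\nu_{n+1}$ and
\[
\sigma(\theta):=\sum_{\nu\ge P}\delta_{n,\nu}\gamma_{n+1,\nu}\sin(2\pi3^\nu\theta).
\]
Since $\delta_{n,\nu}\le\exp(-3^\nu)$, this $1$-periodic function is real analytic. It has a nonzero Fourier coefficient, and so it has only finitely many zeros in $[0,1]$. Moreover, $3^{\nu-P}$ is odd for $\nu\ge P$, whence
\begin{equation}\label{Anti}
\sigma\big(\theta+\tfrac12\,3^{-P}\big)=-\sigma(\theta).
\end{equation}

By (\ref{Read}), equation (\ref{Mover}) reads $m'=|c_nm+(\tau-h_n)^+\sigma(\theta)|$ on $[0,7h_n]$. Hence $m=0$ on $[0,h_n]$. If $\sigma(\theta)\ne0$ and $h_n<\tau\le7h_n$, then Gronwall's inequality, together with $c_n\le\frac12$ and $\tau-h_n<1$, gives
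\[
0\le c_nm(\tau)\le\tfrac12c_ne^{c_n(\tau-h_n)}(\tau-h_n)^2|\sigma(\theta)|<(\tau-h_n)|\sigma(\theta)|.
\]
It now follows from (\ref{CellBest}) that on $X_n$, for almost every $\theta$, we have $\alpha(\tau,\theta)=\sgn\sigma(\theta)$ for almost all $\tau\in(h_n,7h_n)$.

On $[0,h_n]$, the forcing term vanishes, and so $v_n=0$ whatever $\alpha$ is. Solving (\ref{Other}), we obtain for almost every $\theta$
\[
v_n(\tau,\theta)=\bar v_n(\tau)+\tfrac12\big(v_n^+(\tau)-v_n^-(\tau)\big)\sgn\sigma(\theta),\quad\forall~\tau\in[0,7h_n].
\]
Therefore
\[
\gamma_{n,\nu}=\frac12\int_{I_{n,\nu}}(v_n^+-v_n^-)d\tau\cdot\int_0^1\psi_\nu(\theta)\sgn\sigma(\theta)d\theta.
\]
By (\ref{Anti}), the Fourier coefficients of $\sgn\sigma$ vanish except at the odd multiples of $3^P$. For $\nu\le P$, the frequency of $\psi_\nu$ is at most $P<3^P$. Hence $\gamma_{n,\nu}=0$ for all $\nu\le P$, that is, $\nu_n>\nu_{n+1}$.

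We have obtained an infinite strictly decreasing sequence of nonnegative integers. So no Markov solution exists on $[0,T]$. $\hfill\Box$

\begin{theorem}\label{ThmA}
For each $\varepsilon\in(0,\frac12]$, there is a time-homogeneous two-person game on $S=[0,1]$ with two actions per player, one mover per state, zero reward rate, $C^\infty$ terminal rewards, and jump rates $p(x,a,y)dy$, where $p$ is $C^\infty$ and $|p-1|\le\varepsilon$, such that the following holds.

For every $T>0$ and every $x\in S$, no Markov policy, correlated or not, is an equilibrium at $x$. In fact, against every Markov policy, one of the players gains at $x$ by deviating to a pure action that depends only on the current time and state.
\end{theorem}
\par\noindent\textit{Proof.} Apply Lemma \ref{LemNec} to the game in Proposition \ref{PropA}. $\hfill\Box$
\bigskip

The profitable deviation does not use the signal, and the proof uses the policy only through the mean action of the mover. Hence private recommendations at each instant would not restore a Markov equilibrium either.

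We now return to the general model of Section \ref{Sec2}.

\begin{theorem}\label{ThmB}
Consider a time-homogeneous $N$-person game with a Borel state space, finite action sets, and bounded rates and rewards. Let $T>0$.
\begin{itemize}
\item[(a)] There is a subgame perfect equilibrium, in general history-dependent and with public signals.
\item[(b)] Under Conditions \ref{ConDom} and \ref{ConPI}, there is an uncorrelated subgame perfect equilibrium in which $\pi_n(\cdot|\omega_n,t)$ is a function of $(t_n,x_n,t)$ only.
\item[(c)] Under Condition \ref{ConDom}, if $q(x,a)$ does not depend on $a$, there is a Markov subgame perfect equilibrium, in general with public signals.
\end{itemize}
If the game is additive, the equilibria in (a) and (c) can also be taken uncorrelated.
\end{theorem}
\par\noindent\textit{Proof.} In each case we construct the objects required by Lemma \ref{LemVer}, with every $b[\omega_n]$ of the form $Qu(x_n)$ for some measurable $u:S\to\mathcal U$.

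Suppose the game is additive. For such $b$, the game $H(s,\cdot)$ is affine on $\Lambda$, and each player's best replies do not depend on the other players' choices. Its set of Nash equilibria is thus convex. Replacing $\rho_s$ by the Dirac measure at its barycentre then keeps $(z,\rho)$ in $\Gamma(x,b)$. This accounts for all the assertions about uncorrelated policies.

\medskip
(a) Put $\mu_x:=\sum_a\tilde q(\cdot|x,a)$. For a measurable multifunction $E$ from $S$ to the nonempty compact subsets of $\mathcal U$, define
\begin{align*}
B_E(x):=\{Qu(x):{}&u\mbox{ is a measurable selector of }\cco E,\\
&u(y)\in E(y)\mbox{ for each atom }y\mbox{ of }\mu_x\}.
\end{align*}
We need three properties of this set.

First, it is nonempty and compact. Indeed, let $\mu_x^c$ be the atomless part of $\mu_x$. Then $B_E(x)$ is a continuous image of the product of the sets $E(y)$, over the atoms $y$, and the weakly compact set of selectors of $\cco E$ with respect to $\mu_x^c$.

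Second, $E_d\downarrow E$ implies $B_{E_d}(x)\downarrow B_E(x)$. Indeed, $\cco E_d\downarrow\cco E$, so the products just described decrease to the product for $E$. Continuous images commute with decreasing intersections of compact sets.

Third, $B_E$ is measurable. It is the sum of the contributions of the atoms and of $\mu_x^c$. The atoms can be enumerated measurably in $x$ by the Lusin--Novikov theorem, see Theorem 18.10 of \cite{Kechris}. So their contribution is a Hausdorff limit of finite sums of measurable multifunctions. The contribution of $\mu_x^c$ is compact and convex. Let $p_a(x,y)$ be a jointly measurable density of $\tilde q(\cdot|x,a)$ with respect to $\mu_x$. The support function of this contribution at $(\ell_a)\in L^2([0,T];\mathbb{R}^N)^A$ is
\[
\int_S\max_{z\in E(y)}\sum_ap_a(x,y)(\ell_a,z)_{L^2}\;\mu_x^c(dy).
\]
It is measurable in $x$. A countable dense set of $(\ell_a)$ then shows that the graph is Borel.

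Now put $E_0:\equiv\mathcal U$ and $E_{d+1}(x):=\bigcup_{b\in B_{E_d}(x)}Z(x,b)$. By Lemma \ref{LemLocal}, these multifunctions are measurable with nonempty compact values, and $E_1\subseteq E_0$. By induction they decrease. Let $E$ be their intersection.

If $z\in E(x)$, then for each $d$ there are $b_d\in B_{E_d}(x)$ and $\rho_d$ with $(z,\rho_d)\in\Gamma(x,b_d)$. Passing to a convergent subsequence, we get $b\in B_E(x)$ and $\rho$ with $(z,\rho)\in\Gamma(x,b)$. The set of such pairs $(b,\rho)$ is compact and has a Borel graph in $(x,z)$. Choose a measurable selector $(b(x,z),\rho(x,z))$.

Put $D(\tau,y):=\{z(\tau):z\in E(y)\}$. For $b\in B_E(x)$ and $\tau\in[0,T]$, we have
\begin{equation}\label{Rep}
b(\tau)=\left(\int_Sf(y)\tilde q(dy|x,a)\right)_{a\in A},
\end{equation}
where $f(y)$ lies in $D(\tau,y)$ at the atoms of $\mu_x$, and in its convex hull elsewhere. With respect to a finite atomless measure, a bounded measurable compact-valued multifunction in a Euclidean space and its convex hull have the same integral, see \cite{Aumann}. Apply this to $\mu_x^c$ and $y\mapsto\{(p_a(x,y)e)_a:e\in D(\tau,y)\}$. It follows that (\ref{Rep}) holds with a selector $f$ of $D(\tau,\cdot)$. By Lemma \ref{LemMertens} with $\vartheta=(x,\tau)$, we may take $f=f(x,\tau,b(\tau),y)$ jointly measurable. Finally, for $e\in D(\tau,y)$, choose measurably a path $\hat z(\tau,y,e)\in E(y)$ whose value at $\tau$ is $e$.

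Let $z[x_0]$ be a measurable selector of $E$. Given $z[\omega_n]\in E(x_n)$, put
\[
b[\omega_n]:=b(x_n,z[\omega_n]),\qquad\rho[\omega_n]:=\rho(x_n,z[\omega_n]),
\]
and, with $\tau=T-t$,
\[
z[\omega_n,t,y]:=\hat z\big(\tau,y,f(x_n,\tau,b[\omega_n](\tau),y)\big).
\]
Then (\ref{Cons}) holds, and Lemma \ref{LemVer} proves (a).

\medskip
For (b) and (c), we first show that under Condition \ref{ConDom} there is a measurable $u:S\to\mathcal U$ with
\begin{equation}\label{Fix}
u(x)\in\cco Z(x,Qu(x)),\quad\forall~x\in S.
\end{equation}
Let $\mathcal K$ be the weakly compact convex set of $\mu$-classes of measurable mappings $S\to\mathcal U$. For $u\in\mathcal K$, let $\Phi(u)$ be the set of classes of selectors of $x\mapsto\cco Z(x,Qu(x))$. It is a nonempty convex subset of $\mathcal K$.

To see that $\Phi$ has a closed graph, let $u_d\to u$ and $v_d\to v$ weakly, with $v_d\in\Phi(u_d)$. Then $Qu_d(x)\to Qu(x)$ in $\mathcal H$ for every $x$. By Lemma \ref{LemLocal}, for each $x$ and $\eta>0$, the set $\cco Z(x,Qu_d(x))$ eventually lies in the closed $\eta$-neighbourhood of $\cco Z(x,Qu(x))$. By Mazur's lemma, some convex combinations of the tails of $\{v_d\}$ converge to $v$ almost everywhere. Hence $v\in\Phi(u)$.

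The Kakutani--Fan--Glicksberg theorem now gives a fixed point $u$ of $\Phi$. Modifying $u$ on a $\mu$-null set does not change $Qu$, and so we can arrange (\ref{Fix}) for every $x$.

\medskip
(b) We claim that $\{z(\tau):z\in Z(x,b)\}$ is convex for each $x$ and $\tau$, where $b=Qu(x)$. Let $i=i(x)$. For every element of $\Gamma(x,b)$, the coordinate $z^i$ is the unique solution of $(z^i)'=\max_aH^i(s,a)$ with $z^i(0)=g^i(x)$. Let $\Lambda_s$ be the set of profiles attaining this maximum. It does not depend on the element chosen. Conversely, each $\rho$ with $\rho_s(\Lambda_s)=1$ almost everywhere defines an element of $\Gamma(x,b)$, by uniqueness in (\ref{Local}).

For such a $\rho$, put $e_\rho(s):=\exp(-\int_s^\tau\int_\Lambda q(x,\lambda)\rho_{s'}(d\lambda)ds')$ for $s\le\tau$. Then
\[
z(\tau)=e_\rho(0)g(x)+\int_0^\tau e_\rho(s)\int_\Lambda\big(r(x,\lambda)+b_\lambda(s)\big)\rho_s(d\lambda)ds.
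\]
Given two such controls $\rho^1$ and $\rho^2$, let
\[
\rho:=\frac{e_{\rho^1}\rho^1+e_{\rho^2}\rho^2}{e_{\rho^1}+e_{\rho^2}}\mbox{ on }[0,\tau],\qquad\rho:=\rho^1\mbox{ on }(\tau,T].
\]
Then $\rho_s(\Lambda_s)=1$ almost everywhere, and differentiation shows that $e_\rho=\frac12(e_{\rho^1}+e_{\rho^2})$. The corresponding $z(\tau)$ is therefore the midpoint of the two given values. As the set is compact, the claim follows.

By the claim and (\ref{Fix}), we can choose measurably in $(x,\tau)$ an element $(z,\rho)\in\Gamma(x,Qu(x))$ with $z(\tau)=u(x)(\tau)$. Assign to $\omega_n$ the element chosen for $(x_n,T-t_n)$, and put $b[\omega_n]:=Qu(x_n)$. Then (\ref{Cons}) holds, and Lemma \ref{LemVer} proves (b).

\medskip
(c) If $q(x,a)$ does not depend on $a$, then the Nash equilibria of $H(s,\cdot)$ do not depend on $z$, and the solution of (\ref{Local}) is affine in $\rho$. So $Z(x,b)$ is compact and convex, and (\ref{Fix}) gives $u(x)\in Z(x,Qu(x))$. Choose $\rho(x)$ measurably with $(u(x),\rho(x))\in\Gamma(x,Qu(x))$. Apply Lemma \ref{LemVer} with $b[\omega_n]:=Qu(x_n)$, $z[\omega_n]:=u(x_n)$ and $\rho[\omega_n]:=\rho(x_n)$. The resulting policy is Markov. $\hfill\Box$

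\section{Conclusion}\label{Sec5}

The existence of optimal Markov policies in zero-sum pure jump games of fixed duration does not extend to nonzero-sum games in a Borel state space. It fails even with two players, one mover per state, smooth positive transition densities and public signals. For time-homogeneous games with finite action sets and bounded data, equilibria with public signals exist once the players may use the history. In the counterexample itself, Theorem \ref{ThmB}(b) gives a Nash equilibrium that uses only the time of the last jump in addition to the current time and state.

The counterexample concerns exact equilibria, and its data are $C^\infty$ but not real analytic. We do not know whether there is an analytic one. We have not extended Theorem \ref{ThmB} to the unbounded, time-dependent rates and compact action sets allowed in \cite{GuoZhang}.

\end{document}
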